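# Decentralization Accelerates: The Optimal Rate of Gradient Tracking with Constant Individual Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient tracking is regarded as an unaccelerated method: its known guarantees require at least order $\kappa\log(1/\epsilon)$ iterations at condition number $\kappa$. Recent experiments nevertheless suggest that agents with individual stepsizes can outrun a centralized method. We determine how large this effect can be when the stepsizes and the nonnegative mixing weights are constant. With $m\ge3$ agents holding arbitrary smooth strongly convex objectives, the best convergence factor is

$$1-\Theta(1/N),\qquad N=\sqrt\kappa+(\kappa/m)^{2/3}.$$

Thus three agents achieve $\kappa^{2/3}$, which improves on the $\kappa^{0.786}$ of the silver stepsize schedule. With $\kappa^{1/4}$ agents, the iteration achieves Nesterov's rate, although it contains no momentum term. The matching lower bound covers all constant stepsizes and all stochastic weights. We also prove that acceleration is impossible with symmetric weights or with two agents.

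## 1 Introduction

In gradient tracking, each agent steps along an estimate of the global gradient and then averages with its neighbors. The agents may use different stepsizes. This freedom has mostly been treated as a disturbance that a convergence proof must tolerate (Xu et al., 2015; Nedić et al., 2017).

Two recent papers suggest that it may be a resource. Anonymous (n.d.) equips gradient tracking with individual adaptive stepsizes and observes in experiments that it learns faster than centralized methods with one adaptive stepsize. Chen et al. (2026) solve performance estimation problems numerically and find that a decentralized gradient scheme can outperform its centralized counterpart. These findings raise a basic question. Can averaging and individual stepsizes improve the *order* of the complexity, and if so, by how much?

We answer this question for constant stepsizes. The contributions are as follows.

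1. We give explicit weights and stepsizes for which gradient tracking has convergence factor $1-1/(96N)$. No similarity between the local objectives is assumed. To our knowledge, this is the first bound for momentum-free, constant-stepsize gradient tracking that is sublinear in $\kappa$.
2. We prove that no weights and stepsizes give a factor below $1-7/N$. Both the exponent $2/3$ and the dependence on $m$ are therefore optimal.
3. We identify what acceleration requires. Symmetric weights give complexity $\Omega(\kappa)$, and doubly stochastic weights give $\Omega(\kappa^{2/3})$, for any number of agents. Three agents are necessary and sufficient for an exponent below one.
4. We implement the method on every connected graph through an inner consensus loop, and extend its guarantee to noisy gradients.

## 2 Related work

**Gradient tracking.** The iteration studied here is that of Xu et al. (2015), with separate row- and column-stochastic weights as in Xin & Khan (2018) and Pu et al. (2021). Tian et al. (2026) study exact worst-case rates of two tracking methods over graphs of given connectivity. With doubly stochastic weights, a common stepsize and identical objectives, tracking reproduces gradient descent, so it needs order $\kappa\log(1/\epsilon)$ iterations. Accelerated decentralized methods add explicit momentum (Scaman et al., 2017; Song et al., 2024). Our question is what the original iteration can do.

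**Acceleration by stepsizes.** The silver schedule of Altschuler & Parrilo (2025) accelerates centralized gradient descent to $\mathcal O(\kappa^{\log_{1+\sqrt2}2}\log(1/\epsilon))$ iterations; see Altschuler & Parrilo (2026) for a survey. This is the best published exponent we know for a deterministic schedule on general smooth strongly convex functions. Those stepsizes vary over time, whereas ours vary over agents. Our need for irreversible weights parallels the acceleration of Markov chains by Diaconis et al. (2000).

**Proof techniques.** Our upper bound draws on the two-sequence form of Nesterov's method (Nesterov, 2004; Allen-Zhu & Orecchia, 2017) and on the gradient extrapolation of Popov (1980).

Our lower bound uses Zames–Falb multipliers (Zames & Falb, 1968), which usually serve to certify convergence (Lessard et al., 2016; Freeman, 2018). Lessard & Seiler (2019) bound the rates that such tests can certify. The idea that a failed test produces a bad trajectory in high dimension is due to Kharitenko & Scherer (2024). It is related to the cycles of Goujaud et al. (2023) and rests on convex interpolation (Taylor et al., 2017). We prove the version we need and combine it with the Wiener–Hopf factorization of random walks (Spitzer, 1964).

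**Notations.** We write $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the coordinate vectors of $\mathbb R^m$. An $m\times m$ matrix acts on a list of $m$ vectors by linear combination. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm.

## 3 Problem formulation

The agents seek the solution $x^*$ of

$$\min_{x\in\mathbb R^n}\ \frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

**Assumption 1.** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu\ge2$.*

Agent $i$ stores an iterate $x_i^t$ and a tracker $y_i^t$, and evaluates $g_i^t=\nabla f_i(x_i^t)$. Gradient tracking is the iteration

$$x^{t+1}=A(x^t-Dy^t),\qquad y^{t+1}=B(y^t+g^{t+1}-g^t).\tag{2}$$

**Assumption 2.** *The matrices $A$ and $B$ are entrywise nonnegative, with $A\mathbf 1=\mathbf 1$ and $\mathbf 1^\top B=\mathbf 1^\top$. The stepsize matrix is $D=\operatorname{diag}(\eta_1,\dots,\eta_m)$, with $\eta_i\ge0$.*

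Inner consensus loops are included, because products of stochastic matrices are stochastic. With exact gradients and frozen stepsizes, the method of Anonymous (n.d.) is the case $A=B=W^M$ with $W$ symmetric.

A state is *admissible* if $\sum_i y_i=\sum_i\nabla f_i(x_i)$. The usual initialization $y^0=g^0$ is admissible, and (2) preserves admissibility. We measure the error by

$$e_t=\Big(\sum_{i=1}^m\|x_i^t-x^*\|^2+L^{-2}\|y_i^t\|^2\Big)^{1/2}.$$

**Definition 1.** *A number $\gamma\in[0,1)$ is a convergence factor of $(A,B,D)$ if there is a constant $C$ such that $e_t\le C\gamma^te_0$ for all $t$, all dimensions $n$, all objectives satisfying Assumption 1, and all admissible initial states.*

Our goal is to find the smallest convergence factor for given $m$, $\mu$ and $L$.

## 4 Algorithm design

For $m\ge3$, set

$$N=\sqrt\kappa+\Big(\frac\kappa m\Big)^{2/3},\quad a=\max\Big\{1,\frac{\kappa}{mN}\Big\},\quad b=2N,\quad c=\frac1{4m\mu N},\quad \delta=\frac1{12N}.$$

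Since $N^2\ge\kappa$ and $N^3\ge(\kappa/m)^2$, these parameters satisfy

$$1\le a\le N,\qquad a\ge4cL,\qquad b\ge4cLa,\qquad b\ge4cLm.\tag{3}$$

**Algorithm 1** (gradient tracking with accelerating weights). Run (2) with the following choices.

1. Row 2 of $A$ is $\delta\mathbf e_1+(1-\delta)\mathbf e_2$. Every other row is
$$\frac{(a+1)\delta\,\mathbf e_1+\big(1-(a+1)\delta\big)\mathbf e_2+b\,\mathbf e_3}{b+1}.$$
2. Column 1 of $B$ is $\mathbf e_1$. Every other column is
$$\frac{\mathbf e_1+\frac a2(\mathbf e_2+\mathbf e_3)}{a+1}.$$
3. The stepsizes are
$$\eta_1=\frac c\delta=\frac3{m\mu},\qquad \eta_2=\frac{2c}{(1-\delta)a},\qquad \eta_3=\frac{2c}{(1-\delta)b},\qquad \eta_i=0\quad(i\ge4).$$

The weights are nonnegative because $(a+1)\delta\le1/6$.

Agent 1 takes a long step, which mainly moves agent 2. All other agents follow agent 2 over about $b$ iterations. Agent 2 thus plays the role of the fast sequence in Nesterov's method.

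There is an essential difference. Nesterov's method never evaluates a gradient at its fast sequence. In (2), agent 2 must do so, and the objective $f_2$ must be counted in full. The matrix $B$ keeps this gradient from destabilizing the iteration by passing it to agent 1 gradually, over about $a$ iterations. This requires $a\gtrsim cL$.

The gradient of agent 1 is not smoothed in this way, which requires $b\gtrsim cLa$. The resulting rate is of order $\min\{cm\mu,1/b\}$. Balancing these conditions produces the exponent $2/3$.

## 5 Convergence results

We first bound the rate of Algorithm 1. The proof is in Appendix B.2.

**Theorem 1.** *Under Assumption 1 with $m\ge3$, Algorithm 1 satisfies*

$$e_t\le C\Big(1-\frac1{96N}\Big)^te_0$$

*from every admissible state. The constant $C$ is bounded by a polynomial in $m$ and $\kappa$.*

The next theorem shows that no design does substantially better. Its proof is in Appendix B.3. Let $\pi$ and $\nu$ be probability vectors with $\pi^\top A=\pi^\top$ and $B\nu=\nu$.

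**Theorem 2.** *Under Assumptions 1 and 2, every convergence factor $\gamma$ satisfies*

$$(1-\gamma)^2\le\frac1{\kappa-1},\qquad (1-\gamma)^3\le\frac{30\,m^2\|\pi\|_\infty\|\nu\|_\infty}{(\kappa-1)^2}.$$

Since $\kappa-1\ge\kappa/2$, Theorem 2 gives $N(1-\gamma)\le\sqrt2+120^{1/3}<7$. Together with Theorem 1, this determines the optimal rate.

**Corollary 1.** *For $m\ge3$ and $\kappa\ge2$, the infimum $\gamma^*$ of all convergence factors of (2) satisfies*

$$\frac1{96N}\le1-\gamma^*\le\frac7N.$$

In particular, Nesterov's rate is attainable exactly when $m=\Omega(\kappa^{1/4})$. For doubly stochastic weights we have $\pi=\nu=\mathbf 1/m$, so Theorem 2 gives $1-\gamma=\mathcal O(\kappa^{-2/3})$ for every $m$.

Symmetry is more restrictive still. The following result is proved in Appendix B.4.

**Theorem 3.** *Under Assumptions 1 and 2, let $\gamma$ be a convergence factor.*

*(i) If $A=B$ is symmetric, then $1-\gamma\le30/(\kappa-1)$.*

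*(ii) If both matrices are reversible, meaning that $\pi_iA_{ij}=\pi_jA_{ji}$ and $B_{ij}\nu_j=B_{ji}\nu_i$, then $1-\gamma\le2240\,m^2/(\kappa-1)$.*

Part (i) applies to the weights of Anonymous (n.d.), for any length of the inner loop. In that setting, constant individual stepsizes improve the worst-case complexity of gradient descent by at most a constant factor.

Part (ii) applies to all weights supported on a tree, because the stationary flow across each tree edge is balanced. In particular, two agents cannot accelerate.

Algorithm 1 needs one mixing round for each of $A$ and $B$ when agents 1, 2 and 3 are adjacent to everyone. The next corollary, proved in Appendix B.5, covers other graphs and noisy gradients.

**Corollary 2.** *Let $m\ge3$ and $\gamma=1-1/(96N)$.*

*(i) On any connected undirected graph of diameter $d$, the agents can be labeled so that each matrix of Algorithm 1 is implemented by $2d+2$ rounds of neighbor mixing with round-dependent stochastic weights. Reaching $e_t\le\epsilon e_0$ then takes $\mathcal O(N\log(m\kappa/\epsilon))$ gradients per agent and $\mathcal O(dN\log(m\kappa/\epsilon))$ rounds.*

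*(ii) Suppose each $g_i^t$ is replaced by a batch estimate with mean-square error at most $\sigma^2/|\mathcal B|$, and $y^0=g^0$. Then*

$$\mathbb E\|x_i^T-x^*\|^2\le\mathcal O(\gamma^{2T})+\mathcal O(\sigma^2/|\mathcal B|),$$

*with constants independent of $T$, $\sigma$ and $|\mathcal B|$.*

## 6 Comparisons

The table gives the order of the number of iterations per unit of $\log(1/\epsilon)$.

| Method | Iterations |
|---|---|
| Gradient descent, constant stepsize | $\Theta(\kappa)$ |
| Gradient descent, silver schedule | $\mathcal O(\kappa^{0.7865})$ |
| Tracking, one symmetric matrix or two agents | $\Omega(\kappa)$ |
| Tracking, doubly stochastic weights | $\Omega(\kappa^{2/3})$ |
| Tracking, three agents, best weights | $\Theta(\kappa^{2/3})$ |
| Tracking, $m\ge3$ agents, best weights | $\Theta(\sqrt\kappa+(\kappa/m)^{2/3})$ |
| Explicit momentum | $\Theta(\sqrt\kappa)$ |

These comparisons are theoretical, and we report no experiments. Algorithm 1 requires $\mu$, $L$ and $m$. Its constants are not optimized, so its guarantee improves on gradient descent only for large $\kappa$. The lower bounds concern constant parameters and convergence from all admissible states.

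## 7 Conclusion

Averaging and constant individual stepsizes can accelerate gradient descent by a polynomial factor. The optimal complexity is of order $\sqrt\kappa+(\kappa/m)^{2/3}$, and for a fixed number of agents any gain in the exponent requires irreversible weights. Two questions remain open: the optimal rate with time-varying stepsizes, and the optimal rate with a single mixing round on a prescribed graph containing cycles.

## References

Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.

J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

J. Altschuler and P. Parrilo. Stepsize hedging: An alternative mechanism for accelerating gradient descent. arXiv:2605.31386, 2026.

Anonymous. Eliminating steady-state oscillations in distributed optimization and learning via adaptive stepsize. Manuscript under review, n.d.

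Z. Chen, Z. Wang, and Y. Wang. Accelerating optimization and machine learning through decentralization. arXiv:2604.19518, 2026.

P. Diaconis, S. Holmes, and R. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 2000.

R. Freeman. Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates. *American Control Conference*, 2018.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

A. Kharitenko and C. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. *IEEE Transactions on Automatic Control*, 2024.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

L. Lessard and P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. arXiv:1904.09046, 2019.

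A. Nedić, A. Olshevsky, W. Shi, and C. Uribe. Geometrically convergent distributed optimization with uncoordinated step-sizes. *American Control Conference*, 2017.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

L. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 1980.

S. Pu, W. Shi, J. Xu, and A. Nedić. Push–pull gradient methods for distributed optimization in networks. *IEEE Transactions on Automatic Control*, 2021.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

Z. Song, L. Shi, S. Pu, and M. Yan. Optimal gradient tracking for decentralized optimization. *Mathematical Programming*, 2024.

F. Spitzer. *Principles of Random Walk*. Van Nostrand, 1964.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

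Q. Tian, L. Chai, and J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601, 2026.

R. Xin and U. Khan. A linear algorithm for optimization over directed graphs with geometric convergence. *IEEE Control Systems Letters*, 2018.

J. Xu, S. Zhu, Y. C. Soh, and L. Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. *IEEE Conference on Decision and Control*, 2015.

G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.

# Appendix

## A Notations

For a sequence $s^t$, write $\Delta s^t=s^t-s^{t-1}$.

**For the upper bound.** Translate the origin so that $x^*=0$. For $t\ge1$, Algorithm 1 gives all agents other than agent 2 a common iterate $u^t$. Write $z^t=x_2^t$. Define

$$\varphi_i(x)=f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle,\qquad \bar\varphi=\sum_{i\ge3}\varphi_i,$$

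$$G^t=\nabla\varphi_1(u^t),\quad H^t=\nabla\varphi_2(z^t),\quad J^t=\nabla\bar\varphi(u^t),\quad S^t=G^t+H^t+J^t.$$

Since $\sum_i\nabla f_i(0)=0$, we have $S^t=\sum_ig_i^t$. Put $R^t=\sum_{i\ge2}y_i^t$. For $t\ge1$, the trackers are $y_1^t=S^t-R^t$ and $y_2^t=y_3^t=R^t/2$, and all others vanish.

**For the lower bounds.** Fix $(A,B,D)$ with convergence factor $\gamma$, and fix $\rho\in(\gamma,1)$. Put

$$\theta=1-\rho,\qquad \ell=L-\mu,\qquad r=\frac{\kappa-1}m,\qquad \bar\eta=\pi^\top D\nu=\pi^\top ADB\,\nu.$$

We prove each bound for $\theta$. Letting $\rho\downarrow\gamma$ then gives it for $1-\gamma$.

## B Proofs of the results

### B.1 Technical lemmas

Lemma 1 serves the upper bound. Lemmas 2–5 serve the lower bounds.

**Lemma 1.** *Let $w=\delta(1-a/b)\in[\delta/2,\delta]$. For $t\ge2$, Algorithm 1 satisfies*

$$v^t:=u^t+b\Delta u^t=z^t+a\Delta z^t,\tag{4}$$

$$v^{t+1}=v^t-w(v^t-u^t)-c\big(S^t+a\Delta G^t+\Delta H^t+\Delta J^t\big).\tag{5}$$

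*Proof.* Fix $t\ge1$ and let $p_i=x_i^t-\eta_iy_i^t$. Put $\bar p=(a+1)\delta p_1+(1-(a+1)\delta)p_2$. The rows of $A$ give

$$(b+1)u^{t+1}-bu^t=\bar p-\tfrac12b\eta_3R^t,\qquad (a+1)z^{t+1}-az^t=\bar p-\tfrac12a\eta_2R^t.$$

Since $a\eta_2=b\eta_3$, this proves (4).

Row 2 of $A$ and the columns of $B$ give

$$z^{t+1}-z^t=\delta(u^t-z^t)-c\big(S^t-(1-\tfrac1a)R^t\big),\qquad R^t+a\Delta R^t=a(\Delta H^t+\Delta J^t),$$

the first for $t\ge1$ and the second for $t\ge2$. Apply $1+a\Delta$ to the first identity and substitute the second. By (4), $u^t+a\Delta u^t-v^t=-(1-a/b)(v^t-u^t)$, which yields (5). ∎

We next write (2) as a linear system. Set $p=y-Bg$ and $h=g-\mu x$. Admissibility means $\mathbf 1^\top p=0$, and (2) becomes

$$x^+=A\big(x-Dp-DB(\mu x+h)\big),\qquad p^+=Bp+B(B-I)(\mu x+h).\tag{6}$$

Regard $h$ as the input. The case $h=0$ is the instance $f_i(x)=\frac\mu2\|x\|^2$, so the state matrix of (6) has spectral radius at most $\gamma$ on admissible states.

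Consequently, for complex $|\zeta|>\gamma$, the input $h^t=\zeta^t\hat h$ has a unique admissible response proportional to $\zeta^t$. Write its $x$-component as $-\zeta^tK(\zeta)\hat h$. The matrix function $K$ is real rational and analytic for $|\zeta|>\gamma$. Set $k=I+\ell K$.

**Lemma 2.** *We have $K(\zeta)=ADB/\zeta+\mathcal O(\zeta^{-2})$ as $\zeta\to\infty$. Moreover,*

$$k(1)=I+r\mathbf 1\mathbf 1^\top,\qquad \mu^2\bar\eta\,\mathbf 1^\top K'(1)\mathbf 1=-1.$$

*Proof.* The expansion at infinity follows from (6). A constant input $h$ corresponds to $f_i(x)=\frac\mu2x^2+h_ix$, whose fixed point has $x_i=-\mathbf 1^\top h/(m\mu)$. Hence $K(1)=\mathbf 1\mathbf 1^\top/(m\mu)$.

The eigenvalue $1$ of $A$ is simple. Indeed, it is semisimple because $A$ is power bounded. If it were multiple, there would be $x\ne0$ with $Ax=x$ and $\mathbf 1^\top x=0$. The state $(x,y)=(x,0)$ would then be an admissible nonoptimal fixed point for $f_i(x)=\frac\mu2x^2$.

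It follows that, near $\zeta=1$,

$$X(\zeta):=(\zeta I-A)^{-1}AD\nu=\frac{\bar\eta}{\zeta-1}\mathbf 1+\mathcal O(1).$$

The sequences $g^t=y^t=\zeta^t\nu$ and $x^t=-\zeta^tX(\zeta)$ satisfy the linear relations (2). Their input is $\hat h=\nu+\mu X$, so $X=K(\nu+\mu X)$. Multiply by $\mu\mathbf 1^\top$ and use

$$\mu\mathbf 1^\top K(\zeta)=\mathbf 1^\top+\mu(\zeta-1)\mathbf 1^\top K'(1)+\mathcal O\big((\zeta-1)^2\big).$$

The terms $\mu\mathbf 1^\top X$ cancel. Letting $\zeta\to1$ proves the last identity. ∎

**Lemma 3.** *There are Laurent polynomials $M_i(\zeta)=\lambda_{i,0}-\sum_{j\ne0}\lambda_{i,j}\zeta^j$ with all $\lambda_{i,j}\ge0$, $M_i(1)>0$ and $M_i(\rho^2)>0$, such that $M=\operatorname{diag}(M_i)$ satisfies*

$$\operatorname{Re}\big(\hat h^*M(\zeta)k(\zeta)\hat h\big)>0\qquad\text{for }|\zeta|=\rho,\ \hat h\ne0.\tag{7}$$

*Proof.* Fix a horizon $T$. For $|\zeta|=\rho$ and a unit vector $\hat h\in\mathbb C^m$, consider the response of (6) to $h^t=\zeta^t\hat h$. Put

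$$q^t=x^t-h^t/\ell=-\zeta^tk(\zeta)\hat h/\ell,\qquad C_i(j)=\operatorname{Re}\big(\overline{h_i^0}\,q_i^j\big)\quad(|j|\le T).$$

Let $\mathcal S$ be the convex hull of all such arrays $C$. It is compact. Let $\mathcal C$ be the polyhedral cone of arrays for which there are numbers $F_i$ with

$$F_i\ge0,\qquad C_i(0)-F_i\ge0,\qquad (\rho^{2j}-1)F_i+C_i(0)-C_i(j)\ge0\quad(0<|j|\le T).\tag{8}$$

We claim that $\mathcal S\cap\mathcal C=\emptyset$ for large $T$.

Suppose $C$ lies in both sets. Write it as a finite convex combination of the generating arrays. Stack the corresponding trajectories, each scaled by the square root of its weight, and identify $\mathbb C$ with $\mathbb R^2$. This gives a finite-dimensional real trajectory of (6) with

$$\|h^t\|=\rho^t,\qquad \langle h_i^t,q_i^s\rangle=\rho^{2t}C_i(s-t)\qquad(0\le s,t\le T).$$

Its initial state is bounded independently of $T$, because the resolvent of (6) is bounded on $|\zeta|=\rho$. Define

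$$\Psi_i(q)=\max\Big\{0,\ \max_{0\le t\le T}\big[\rho^{2t}F_i+\langle h_i^t,q-q_i^t\rangle\big]\Big\},$$

$$f_i(x)=\frac\mu2\|x\|^2+\min_q\Big\{\Psi_i(q)+\frac\ell2\|x-q\|^2\Big\}.$$

By (8), the $t$-th affine piece of $\Psi_i$ is active at $q_i^t$, and the zero piece is active at $0$. The second term of $f_i$ is a Moreau envelope. It is convex and $\ell$-smooth, and its gradient at $q+h/\ell$ is $h$ whenever $h\in\partial\Psi_i(q)$.

Thus $f_i$ satisfies Assumption 1, $\nabla f_i(0)=0$, and $\nabla f_i(x_i^t)=\mu x_i^t+h_i^t$. Up to time $T$, the trajectory is therefore an admissible run of (2) with $x^*=0$. Its error satisfies $e_T\ge\|x^T\|\ge\|h^T\|/\ell=\rho^T/\ell$. Since $e_0$ is bounded and $\rho>\gamma$, this contradicts Definition 1 for large $T$. The claim follows.

For such $T$, some linear functional is nonnegative on $\mathcal C$ and negative on $\mathcal S$. By Farkas' lemma, it is a nonnegative combination of the expressions in (8) in which every $F_i$ cancels. Denote the coefficients, in order, by $\lambda_i'$, $\lambda_i''$ and $\lambda_{i,j}$. Set

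$$M_i(\zeta)=\lambda_i''+\sum_{j\ne0}\lambda_{i,j}(1-\zeta^j).$$

Then $M_i(1)=\lambda_i''\ge0$, and the cancellation of $F_i$ gives $M_i(\rho^2)=\lambda_i'\ge0$. On a generating array, the functional equals $-\operatorname{Re}(\hat h^*Mk\hat h)/\ell$. This proves (7).

By compactness, (7) survives the addition of a small positive constant to every $M_i$. This makes $M_i(1)$ and $M_i(\rho^2)$ positive. ∎

**Lemma 4.** *Each multiplier factors as $M_i(\zeta)=d_iP_i(\zeta)Q_i(\rho^2/\zeta)$ with $d_i>0$. Each factor $P\in\{P_i,Q_i\}$ is analytic and nonzero for $|\zeta|\ge\rho^2$. It has the form $P(\zeta)=1-\sum_{j\ge1}p_j\zeta^{-j}$ with $p_j\ge0$, and*

$$1-\rho^2\le P(1)\le1,\qquad 0\le\frac{P'(1)}{P(1)}\le\frac1{2\theta}.$$

*Proof.* Drop the index $i$ and write $M=\lambda_0(1-U)$. The Laurent polynomial $U$ has nonnegative coefficients, with $U(1)<1$ and $U(\rho^2)<1$. Since $s\mapsto U(e^s)$ is convex, $|U|<1$ on a neighborhood of the annulus $\rho^2\le|\zeta|\le1$. There,

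$$-\log(1-U)=\sum_{l\ge1}U^l/l=\sum_{j\in\mathbb Z}c_j\zeta^j,\qquad c_j\ge0.$$

The factorization holds with

$$d=\lambda_0e^{-c_0},\qquad P(\zeta)=\exp\Big(-\sum_{j\ge1}c_{-j}\zeta^{-j}\Big),\qquad Q(\zeta)=\exp\Big(-\sum_{j\ge1}c_j\rho^{2j}\zeta^{-j}\Big).$$

To find the signs of the coefficients, use $dP=\lambda_0(1-U)\exp(\sum_{j\ge1}c_j\zeta^j)$. The exponential has nonnegative coefficients and contains no negative powers. Every negative power on the right therefore has a nonpositive coefficient, so $p_j\ge0$. Exchanging positive and negative powers gives the same conclusion for $Q$.

Finally, $P(\rho^2)>0$ gives $\sum_jp_j\rho^{-2j}<1$. Hence $\sum_jp_j\le\rho^2$, and

$$P(1)\ge\sum_jp_j(\rho^{-2j}-1)\ge2\theta\sum_jjp_j=2\theta P'(1).$$

The same estimates hold for $Q$. ∎

Let $\mathbf P=\operatorname{diag}(P_i)$, $\mathbf Q=\operatorname{diag}(Q_i)$ and $\Lambda=\operatorname{diag}(\sqrt{d_i})$. Define

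$$\Phi(\zeta)=\Lambda\mathbf P(\zeta)k(\zeta)\mathbf Q(\zeta)^{-1}\Lambda^{-1}.$$

**Lemma 5.** *The following bounds hold.*

*(a) $\|\Phi(\zeta)\|\le(\zeta+\rho)/(\zeta-\rho)$ for real $\zeta>\rho$.*

*(b) $\ell\,\|\Lambda ADB\Lambda^{-1}\|\le3$.*

*(c) For real vectors $\xi$ and $\chi$, we have $\xi^\top\Phi(1)\xi\ge0$ and*

$$|\xi^\top\Phi'(1)\chi|\le\theta^{-1}\big(\xi^\top\Phi(1)\xi\big)^{1/2}\big(\chi^\top\Phi(1)\chi\big)^{1/2}.$$

*Proof.* On $|\zeta|=\rho$ we have $Q_i(\rho^2/\zeta)=\overline{Q_i(\zeta)}$. Substituting $\hat h=\mathbf Q^{-1}\Lambda^{-1}\xi$ in (7) shows that the Hermitian part $\Sigma(\omega)$ of $\Phi(\rho e^{\mathrm i\omega})$ is positive definite.

The function $\Phi$ is analytic for $|\zeta|\ge\rho$, and $\Phi(\infty)=I$. Comparing Fourier coefficients gives

$$\Phi(\zeta)=\int_0^{2\pi}\frac{\zeta+\rho e^{\mathrm i\omega}}{\zeta-\rho e^{\mathrm i\omega}}\,\Sigma(\omega)\frac{d\omega}{2\pi},\qquad \int_0^{2\pi}\Sigma(\omega)\frac{d\omega}{2\pi}=I.$$

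For a scalar function $\phi$, the Cauchy–Schwarz inequality gives

$$\Big|\int\phi\,\xi^\top\Sigma\chi\Big|^2\le\int|\phi|\,\xi^\top\Sigma\xi\cdot\int|\phi|\,\chi^\top\Sigma\chi.$$

Taking $\phi$ to be the kernel proves (a).

Taking $\phi=2\rho e^{\mathrm i\omega}$ shows that the coefficient of $\zeta^{-1}$ in $\Phi$ has norm at most $2$. By Lemmas 2 and 4, this coefficient is $\ell\Lambda ADB\Lambda^{-1}$ plus a diagonal matrix with entries in $[-1,1]$. This proves (b).

At $\zeta=1$, the kernel has real part $(1-\rho^2)/|1-\rho e^{\mathrm i\omega}|^2>0$. Its derivative has modulus $2\rho/|1-\rho e^{\mathrm i\omega}|^2$. The ratio is $2\rho/(1-\rho^2)\le1/\theta$, which proves (c). ∎

### B.2 Proof of Theorem 1

Fix $t\ge2$. Quantities without a time index are taken at time $t$. Put $\hat v^t=v^t+cS^{t-1}$. By (5),

$$\hat v^{t+1}-\hat v^t=-w(v-u)-c\big(S+(a-1)\Delta G\big),$$

$$\hat v^{t+1}-v=-w(v-u)-c(a\Delta G+\Delta H+\Delta J).$$

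Substitute these expressions into the identity

$$\|\hat v^{t+1}\|^2-\|\hat v^t\|^2=2\langle\hat v^{t+1}-\hat v^t,v\rangle+\|\hat v^{t+1}-v\|^2-\|\hat v^t-v\|^2.$$

We use three estimates:

- $-2w\langle v-u,v\rangle=w\|u\|^2-w\|v\|^2-w\|v-u\|^2$.
- Since $4w\le1$, we have $\|\hat v^{t+1}-v\|^2\le w\|v-u\|^2+4c^2(a^2\|\Delta G\|^2+\|\Delta H\|^2+\|\Delta J\|^2)$.
- $w\|v\|^2+\|\hat v^t-v\|^2\ge\frac w2\|\hat v^t\|^2$.

Together they give

$$\begin{aligned}\|\hat v^{t+1}\|^2\le{}&\Big(1-\frac w2\Big)\|\hat v^t\|^2+w\|u\|^2-2c\langle S+(a-1)\Delta G,v\rangle\\&+4c^2\big(a^2\|\Delta G\|^2+\|\Delta H\|^2+\|\Delta J\|^2\big).\end{aligned}\tag{9}$$

Every convex $L$-smooth function satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\langle\nabla\varphi(x),x-x'\rangle\ge\varphi(x)-\varphi(x')+\frac1{2L}\|\nabla\varphi(x)-\nabla\varphi(x')\|^2.$$

The function $\bar\varphi$ is $mL$-smooth and $(m\mu/3)$-strongly convex. Evaluate $\varphi_1$ and $\bar\varphi$ along $u^t$, and $\varphi_2$ along $z^t$. The two expressions for $v$ in (4) yield

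$$\langle H,v\rangle\ge\varphi_2+a\Delta\varphi_2+\frac a{2L}\|\Delta H\|^2,\tag{10}$$

$$\langle J,v\rangle\ge\bar\varphi+b\Delta\bar\varphi+\frac b{2mL}\|\Delta J\|^2+\frac{m\mu}6\|u\|^2.\tag{11}$$

For agent 1, put $\psi^t=\langle G^t,u^t\rangle-\varphi_1(u^t)\ge0$. Convexity gives $\langle\Delta G,u\rangle\ge\Delta\psi$, and cocoercivity gives $\langle\Delta G,\Delta u\rangle\ge\|\Delta G\|^2/L$. Expanding the product and using $a\ge1$, we obtain

$$\langle G+(a-1)\Delta G,\ u+b\Delta u\rangle\ge\varphi_1+\psi+b\Delta\varphi_1+(a-1)\Delta\psi+\frac{ab}{2L}\|\Delta G\|^2.\tag{12}$$

Insert (10)–(12) into (9). By (3), every squared gradient difference has a nonpositive total coefficient. The same holds for $\|u\|^2$, because $w\le\delta=cm\mu/3$. Define

$$V^t=\|\hat v^{t+1}\|^2+2c\Big[(b+1)(\varphi_1+\bar\varphi)(u^t)+a\psi^t+(a+1)\varphi_2(z^t)\Big].$$

We have shown that

$$\begin{aligned}V^t&\le\Big(1-\frac w2\Big)\|\hat v^t\|^2+2c\Big[b(\varphi_1+\bar\varphi)(u^{t-1})+(a-1)\psi^{t-1}+a\varphi_2(z^{t-1})\Big]\\&\le\Big(1-\frac1{48N}\Big)V^{t-1}.\end{aligned}\tag{13}$$

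Let $\gamma=1-1/(96N)$, so that $\sqrt{V^t}\le\gamma\sqrt{V^{t-1}}$. Strong convexity gives $\|u^t\|^2+\|z^t\|^2\le V^t/(c\mu)$. The iterates and the gradients $G^t,H^t,J^t$ therefore decay as $\gamma^t$.

The trackers are determined by $S^t$ and by

$$R^t=\frac a{a+1}\big(R^{t-1}+\Delta H^t+\Delta J^t\big).$$

Since $a/(a+1)\le1-1/(2N)$, they also decay as $\gamma^t$.

Finally, $V^1$ is determined by the first two iterations and is at most $\operatorname{poly}(m,\kappa)\,e_0^2$. All other constants above are polynomially bounded as well. ∎

### B.3 Proof of Theorem 2

We bound the average stepsize $\bar\eta$ from above and from below. Put

$$\alpha_i=\sqrt{d_i}\,P_i(1),\qquad \beta_i=\frac1{\sqrt{d_i}\,Q_i(1)},\qquad \Gamma=\Big(\sum_id_i\sum_id_i^{-1}\Big)^{1/2}\ge m.$$

By Lemma 2,

$$\Phi(1)=\operatorname{diag}(\alpha)\,(I+r\mathbf 1\mathbf 1^\top)\operatorname{diag}(\beta).$$

Every row and every column of $k(1)$ sums to $1+rm=\kappa$.

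**Upper bound on $\bar\eta$.** Since $\alpha^\top\Phi(1)\beta\ge r\|\alpha\|^2\|\beta\|^2$, Lemmas 4 and 5(a) give

$$r(1-\rho^2)\Gamma\le r\|\alpha\|\|\beta\|\le\|\Phi(1)\|\le\frac{1+\rho}{1-\rho}.$$

Thus $r\Gamma\le\theta^{-2}$. As $r\Gamma\ge\kappa-1$, this proves the first inequality of the theorem.

Lemma 5(b) now gives

$$\ell\bar\eta=\ell\,\pi^\top ADB\,\nu\le3\|\Lambda^{-1}\pi\|\,\|\Lambda\nu\|\le3\|\pi\|_\infty\|\nu\|_\infty\Gamma\le\frac{3\|\pi\|_\infty\|\nu\|_\infty}{r\theta^2}.\tag{14}$$

**Lower bound on $\bar\eta$.** Let $\xi_i=1/\alpha_i$, $\chi_i=1/\beta_i$, and $\Pi=\big(\sum_i\alpha_i/\beta_i\cdot\sum_i\beta_i/\alpha_i\big)^{1/2}$. Direct calculation gives

$$\xi^\top\Phi(1)\xi\cdot\chi^\top\Phi(1)\chi=\kappa^2\Pi^2,\qquad \xi^\top\Phi(1)\chi=\kappa m,\qquad \chi^\top\Phi(1)\xi=m+r\Pi^2.$$

The symmetric part of $\Phi(1)$ is positive semidefinite, so the last two quantities sum to at most $2\kappa\Pi$. Hence $\Pi\le2\kappa/r\le4m$. Lemma 5(c) then gives $|\xi^\top\Phi'(1)\chi|\le4\kappa m/\theta$.

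Differentiating the definition of $\Phi$ yields

$$\xi^\top\Phi'(1)\chi=\mathbf 1^\top k'(1)\mathbf 1+\kappa\sum_i\Big(\frac{P_i'(1)}{P_i(1)}-\frac{Q_i'(1)}{Q_i(1)}\Big).$$

By Lemma 4, it follows that $|\mathbf 1^\top k'(1)\mathbf 1|\le5\kappa m/\theta$. Lemma 2 and $\kappa\ge2$ now imply

$$\ell\bar\eta=\frac{\ell^2}{\mu^2\,|\mathbf 1^\top k'(1)\mathbf 1|}\ge\frac{(\kappa-1)^2\theta}{5\kappa m}\ge\frac{r\theta}{10}.\tag{15}$$

Combining (14) and (15) gives $\theta^3\le30\|\pi\|_\infty\|\nu\|_\infty/r^2$, which is the second inequality. ∎

### B.4 Proof of Theorem 3

**(i)** Here $\pi=\nu=\mathbf 1/m$, and $ADB$ is symmetric. Its norm equals its spectral radius, which is at most $3/\ell$ by Lemma 5(b). Thus $\ell\bar\eta\le3/m$, and (15) gives $\theta\le30/(\kappa-1)$.

**(ii)** The claim is trivial for $\kappa<15$, so assume $\kappa\ge15$. Write $\|Y\|_\Lambda=\|\Lambda Y\Lambda^{-1}\|$. Lemma 4 gives $P_i(2),Q_i(2)\in[1/2,1]$, and Lemma 5(a) gives $\|\Phi(2)\|\le3$. Hence

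$$\ell\|K(2)\|_\Lambda\le7,\qquad \mu\|K(2)\|_\Lambda\le\tfrac12.$$

For any vector $\hat g$, the linear relations (2) have the admissible solution $g^t=2^t\hat g$, $y^t=2^t(2I-B)^{-1}B\hat g$, $x^t=-2^tY\hat g$, where

$$Y=\sum_{j,l\ge1}2^{-j-l}A^jDB^l.$$

Therefore $Y=K(2)(I+\mu Y)$, which gives $\ell\|Y\|_\Lambda\le14$. In particular, $\ell Y_{ii}\le14$ for every $i$.

If $\pi_i>0$, reversibility and the Cauchy–Schwarz inequality give

$$(A^2)_{ii}\ge\pi_i\sum_{j:\,\pi_j>0}\frac{A_{ij}^2}{\pi_j}\ge\pi_i.$$

The bound is trivial if $\pi_i=0$. Similarly, $(B^2)_{ii}\ge\nu_i$. All terms of $Y$ are nonnegative, so $Y_{ii}\ge\pi_i\eta_i\nu_i/16$. Summing over $i$ gives $\ell\bar\eta\le224m$, and (15) completes the proof. ∎

### B.5 Proof of Corollary 2

**(i)** Take a breadth-first spanning tree. Label a leaf as agent 2, its tree neighbor as agent 1, and another tree neighbor of agent 1 as agent 3. Reroot the tree at agent 1. Its depth is at most $2d$.

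To apply $A$ to vectors $p_i$, proceed as follows.

1. Agent 2 takes $\delta p_1+(1-\delta)p_2$, while agent 1 takes $\bar p=(a+1)\delta p_1+(1-(a+1)\delta)p_2$.
2. Agent 1 takes $(\bar p+bp_3)/(b+1)$.
3. For $2d$ rounds, every agent other than 1 and 2 copies its parent.

To apply $B$, proceed as follows.

1. Agents 1 and 2 exchange their vectors.
2. For $2d$ rounds, every other agent passes its whole vector to its parent, where arriving vectors are added.
3. Agent 1 keeps the fraction $1/(a+1)$ of its vector and passes the fraction $a/(2a+2)$ to each of agents 2 and 3. Simultaneously, agent 2 passes its whole vector to agent 1.

Agents not mentioned in a round keep their vectors. Every round of the first procedure is row-stochastic, and every round of the second is column-stochastic. Their products are $A$ and $B$. The complexity bounds follow from Theorem 1.

**(ii)** Let $\varepsilon_i^t$ be the error of the gradient estimate, and keep $G,H,J,S$ as the exact gradients. The proof of Lemma 1 is linear in the gradient sequence. Thus (4) is unchanged, and (5) acquires the additional term

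$$E^t=-c\Big(\sum_i\varepsilon_i^t+a\Delta\varepsilon_1^t+\sum_{i\ge2}\Delta\varepsilon_i^t\Big).$$

The proof of (13) applies with $\hat v^{t+1}-E^t$ in place of $\hat v^{t+1}$. By the triangle inequality,

$$\sqrt{V^t}\le\gamma\sqrt{V^{t-1}}+\|E^t\|.$$

Since $\mathbb E\|E^t\|^2=\mathcal O(\sigma^2/|\mathcal B|)$, Minkowski's inequality gives

$$(\mathbb EV^T)^{1/2}\le\gamma^{T-1}(\mathbb EV^1)^{1/2}+\mathcal O\big(\sigma/\sqrt{|\mathcal B|}\big).$$

Finally, $\mathbb EV^1=\mathcal O(1+\sigma^2/|\mathcal B|)$ and $\|x_i^T-x^*\|^2\le V^T/(c\mu)$, which proves the claim. ∎
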